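# Distributed Local Search with Efficiency Ratio 1/√2 − ε for Submodular Satellite Assignment, Using Computation Exponential Only in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constellation of satellites must divide itself among $M$ ground locations, each with a nondecreasing submodular utility function, using local communication. Qu, Brown and Li solved this problem with efficiency ratio $1/2$, and later distributed methods approach $1-1/e$. We give a deterministic distributed algorithm that converges to an assignment with efficiency ratio at least $1/\sqrt2-\epsilon\approx0.7071-\epsilon$. Suppose that each location is visible to at most $d$ satellites and each satellite sees at most $k$ locations. Then stopping at a common random time gives the same ratio in expectation after $\mathrm{poly}(dk/\epsilon)+O(\log^*M)$ rounds. Local computation and message length are exponential in $d$. For utilities given as tables the method takes polynomial time, and for such inputs it also improves the best centralized ratio, $0.64443$. We further show that, for suitable constants $d$ and $k$, no algorithm with $o(\log M)$ rounds guarantees the ratio $0.782$.

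**Keywords:** submodular welfare, local search, distributed algorithm, task assignment

## 1. INTRODUCTION

An Earth observing satellite can point at any of several ground locations, but only at one of them at a time. Observations of the same location overlap, so the utility of a location is naturally a submodular function of the satellites that observe it. The satellite assignment problem asks for pointing directions that maximize the sum of these utilities. In a large constellation the choice has to be made through short-range communication.

Qu et al. [2015] formulated this problem and gave a distributed greedy algorithm with efficiency ratio $1/2$, the ratio of the centralized greedy algorithm (Fisher et al. [1978]). Qu et al. [2019] refined the bound to $1/(1+\kappa)$ in terms of a curvature parameter.

In combinatorial optimization the problem is called submodular welfare maximization. Continuous greedy attains $1-1/e$ (Vondrák [2008]), and $1-\kappa/e-\epsilon$ is attainable for total curvature $\kappa$ (Sviridenko et al. [2017]). Distributed versions of continuous greedy approach $1-1/e$ by running consensus over the network (Robey et al. [2021], Rezazadeh and Kia [2023]).

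No algorithm with polynomially many utility evaluations beats $1-1/e$ by a constant (Mirrokni et al. [2008]). Better ratios therefore need stronger access to the utilities. One example is a demand query, which asks a location for its best set of satellites at given prices. With demand queries, Feige and Vondrák [2010] exceeded $1-1/e$ by a small constant, and Wu and Liu [2026] recently reached $0.64443$. To our knowledge this is also the best polynomial-time ratio when each location is visible to an arbitrary constant number of satellites. That case is NP-hard to approximate within some constant (Feige and Vondrák [2010]). With a number of rounds polylogarithmic in the network size, network decomposition gives ratio $1-\epsilon$, but it requires solving whole clusters of unbounded size exactly (Ghaffari et al. [2017]).

**Contribution of the paper.** Let each of the $M$ locations be visible to at most $d$ satellites, and let each satellite see at most $k$ locations. For nondecreasing submodular utilities we prove the following.

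- A deterministic distributed local search converges to efficiency ratio at least $1-(1-1/\sqrt2)\kappa-\epsilon\ge1/\sqrt2-\epsilon$. All but $O((dk)^2/\epsilon)$ of its iterates already satisfy this bound, whatever the size of the network. Local computation and messages are exponential in $d$.
- Run centrally, the method takes $4^d$ times a polynomial number of operations. It thus raises $0.64443$ to $0.7071$ when $d$ is at most logarithmic in the input size, and in particular when the utilities are given as tables.
- For suitable constants $d$ and $k$, guaranteeing the ratio $0.782$ takes $\Omega(\log M)$ rounds, even with unlimited computation, unlimited messages and shared randomness.

The algorithm is heavier than distributed greedy, and it lets satellites revise their choices. We claim no improvement for polynomially many demand queries when $d$ is unrestricted.

The search maximizes an auxiliary potential, as in Filmus and Ward [2014]. Their potential averages the utility over independent deletions of elements. Ours deletes *whole bundles* of satellites drawn from a fractional solution, which makes the total cost of seizing those bundles exactly computable. The deletions are then correlated. We compensate for this with the exchange inequality behind the butterfly rounding of Feige and Vondrák [2010], through a cancellation similar in spirit to that of Wu and Liu [2026].

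Section 2 sets up the problem. Section 3 presents the algorithm and proves both bounds. Section 4 evaluates the guarantee on two examples, and Section 5 lists open questions.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Problem Formulation

Let $\mathcal S$ be a set of $N$ satellites and $\mathcal L$ a set of $M$ locations. Satellite $s$ can observe the locations in its range $R_s$, and $V_\ell=\{s:\ell\in R_s\}$ is the set of satellites that can observe $\ell$. We discard satellites and locations for which these sets are empty. Put
$$d=\max_\ell|V_\ell|,\qquad k=\max_s|R_s|,\qquad \Delta=dk .$$

An *assignment profile* $A=(A_\ell)_{\ell\in\mathcal L}$ is a partition of $\mathcal S$ with $A_\ell\subset V_\ell$, where parts may be empty. Location $\ell$ has a utility function $U_\ell$ on the subsets of $V_\ell$. Every function $F_\ell$ attached to $\ell$ is extended by $F_\ell(B)=F_\ell(B\cap V_\ell)$, and we write $F(A)=\sum_\ell F_\ell(A_\ell)$. The goal is to maximize $U(A)$. Let $O$ be an optimal profile and assume $U^*:=U(O)>0$. The *efficiency ratio* of $A$ is $r(A)=U(A)/U^*$.

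Communication takes place on the *visibility graph*, which joins $s$ and $\ell$ when $\ell\in R_s$. In a *round*, adjacent nodes exchange messages. Satellites and locations have identifiers in $\{1,\dots,N\}$ and $\{1,\dots,M\}$, respectively, and know $d$, $k$ and $M$. The function $U_\ell$ is known only to $\ell$ and the satellites of $V_\ell$.

Let $\Gamma(i)=\{\ell:V_\ell\cap V_i\ne\emptyset\}$ for $i\in\mathcal L$, so that $|\Gamma(i)|\le\Delta$. Distinct locations $i,i'$ *conflict* if $\Gamma(i)\cap\Gamma(i')\neq\emptyset$. Each location conflicts with fewer than $\Delta^2$ others, all within distance four.

**Remark 1.** The work of location $\ell$ can be done by one satellite of $V_\ell$. In the model of Qu et al. [2015], satellites communicate only when they pick the same location. A round can be emulated in that model by giving each location a time slot in which all of $V_\ell$ provisionally picks $\ell$. A preassigned timetable needs at most $\Delta$ slots, and without one the identifiers give $M$ slots.

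### 2.2 Submodular Utility Function

We make the same assumption as Qu et al. [2015].

**Assumption 1.** Every $U_\ell$ is nondecreasing, satisfies $U_\ell(\emptyset)=0$, and is submodular, that is, $U_\ell(B)+U_\ell(C)\ge U_\ell(B\cup C)+U_\ell(B\cap C)$ for all $B,C$.

Following Sviridenko et al. [2017], we split off an additive part:
$$h_\ell(B)=\sum_{s\in B\cap V_\ell}\big(U_\ell(V_\ell)-U_\ell(V_\ell\setminus\{s\})\big),\qquad f_\ell=U_\ell-h_\ell .$$
Both parts satisfy Assumption 1. The *curvature* is the least $\kappa\in[0,1]$ such that $h_\ell(\{s\})\ge(1-\kappa)U_\ell(\{s\})$ for all $s,\ell$. Since $U_\ell(B)\le\sum_{s\in B}U_\ell(\{s\})$, we have $f_\ell\le\kappa U_\ell$.

### 2.3 Distributed Greedy Algorithm

In the distributed greedy algorithm, every undecided satellite proposes to a location of largest marginal utility, and every location that receives proposals accepts one of them permanently. Its guarantee is our starting point.

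**Theorem 1** (Qu et al. [2015]). Under Assumption 1, the distributed greedy algorithm ends with a profile of efficiency ratio at least $1/2$.

## 3. A DISTRIBUTED LOCAL SEARCH ALGORITHM

The algorithm first computes a list of bundles for each location, which together form a nearly optimal fractional assignment. It builds a potential from these lists and then improves the potential by local moves. A *move at location $i$* reassigns any of the satellites of $V_i$ within their ranges and leaves all other satellites in place.

### 3.1 Distributed Local Search Algorithm

Fix $\epsilon\in(0,1)$ and set
$$b=\sqrt2,\quad n=\lceil3\Delta/\epsilon\rceil,\quad T=n^2,\quad \eta=\frac1{kn},\quad W_\ell=f_\ell+b\,h_\ell,\quad w_s=\max_{\ell\in R_s}W_\ell(\{s\}).$$

(1) **Initialize.** Color the locations with at most $\Delta^2$ colors so that conflicting locations differ. Each satellite picks any location in its range, which defines $A^0$, and sets its price to $p_s^1=0$. Let $j\leftarrow0$.

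(2) **Adjust prices.** For $t=1,\dots,T$, each location $\ell$ chooses a smallest set $Y_\ell^t\subset V_\ell$ that maximizes $W_\ell(Y)-\sum_{s\in Y}p_s^t$. Each satellite counts the number $n_s^t$ of locations that chose it and sets
$$p_s^{t+1}=\max\{0,\;p_s^t+\eta w_s(n_s^t-1)\}.$$

(3) **Balance the bundles.** A satellite that lies in more than $T$ of the sets $Y_\ell^t$ leaves sets until it lies in exactly $T$. A satellite that lies in fewer joins further sets of locations in its range until it lies in exactly $T$. Call the resulting bundles $Z_\ell^t$.

(4) **Build the potential.** For $B\subset V_\ell$ let $I(B)=\{(i,t):Z_i^t\cap B\ne\emptyset\}$. In order of increasing $|B|$, location $\ell$ computes
$$g_\ell(B)=\frac{b\,f_\ell(B)+\frac1T\sum_{(i,t)\in I(B)}g_\ell(B\setminus Z_i^t)}{b+|I(B)|/T}.\tag{1}$$
Its potential is $\Phi_\ell=g_\ell+2(b-1)h_\ell$.

(5) **Start of the $j$th iteration.** Each location $i$ finds a move at $i$ from $A^j$ that increases $\Phi$ the most. Let $\delta_i=\delta_i(A^j)\ge0$ be the increase.

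(6) **Select moves.** In increasing order of color, each location computes $y_i=\max\{0,\delta_i-\sum_{i'}y_{i'}\}$, where $i'$ runs over the conflicting locations of smaller color. Then, in decreasing order of color, $i$ is selected if $y_i>0$ and no conflicting location has been selected.

(7) **Update.** The selected locations carry out their moves, which gives $A^{j+1}$. Set $j\leftarrow j+1$ and return to step 5.

Step 2 is the usual subgradient price adjustment (see, e.g., Abernethy et al. [2015]). Step 6 is the local ratio method for weighted independent sets (Bar-Yehuda et al. [2017]).

**Remark 2** (communication). A graph with identifiers in $\{1,\dots,M\}$ and maximum degree $D$ can be colored with $O(D^2)$ colors in $O(\log^*M)$ rounds (Linial [1992]). Recoloring one class at a time then leaves $D+1$ colors. Hence step 1 takes $O(\Delta^4+\log^*M)$ rounds. Steps 2–4 take $O(T)$ rounds, because (1) uses only the bundle memberships of the satellites in $V_\ell$. In step 5, location $i$ needs only $A_\ell^j$ and the table of $\Phi_\ell$ for $\ell\in\Gamma(i)$. An iteration therefore takes $O(\Delta^2)$ rounds.

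**Remark 3** (computation). Steps 2 and 4 enumerate subsets of $V_\ell$. Step 5 maximizes $\sum_{\ell\in\Gamma(i)}\Phi_\ell((A^j_\ell\setminus V_i)\cup P_\ell)$ over partitions $(P_\ell)$ of $V_i$ with $P_\ell\subset V_\ell$. Dynamic programming over the locations of $\Gamma(i)$, with the set of satellites already used as the state, does this in $O(\Delta3^d)$ operations.

**Theorem 2.** Suppose Assumption 1 holds. Let
$$\alpha=1-\Big(1-\frac1{\sqrt2}\Big)\kappa\;\ge\;\frac1{\sqrt2},\qquad K=\lceil3\Delta^2/\epsilon\rceil .$$

(a) The sequence $A^0,A^1,\dots$ is eventually constant, and its final profile $A^{LS}$ satisfies
$$r(A^{LS})\ge\alpha-\epsilon .$$

(b) At most $K$ indices $j$ have $r(A^j)<\alpha-\epsilon$. The average of $r(A^j)$ over any $K$ consecutive indices is at least $\alpha-\epsilon$.

(c) The first $K$ profiles are computed in $O(\Delta^4/\epsilon+\Delta^2/\epsilon^2+\log^*M)$ rounds. In that time, apart from the coloring, each node uses at most $4^d\,\mathrm{poly}(\Delta/\epsilon)$ arithmetic operations, utility evaluations and transmitted numbers.

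Part (b) does not say which iterates are good, so a stopping rule is needed. It gives two such rules at once.

**Corollary 1.** Suppose Assumption 1 holds.

(i) If the nodes share a uniformly random $J\in\{0,\dots,K-1\}$ and stop at $A^J$, the expected efficiency ratio is at least $\alpha-\epsilon$, within the bounds of Theorem 2(c).

(ii) Returning the best of $A^0,\dots,A^{K-1}$ is a deterministic centralized algorithm with ratio at least $\alpha-\epsilon$. It uses $4^d\,\mathrm{poly}(N,M,1/\epsilon)$ operations, which is polynomial in $1/\epsilon$ and the input size when the utilities are given as tables.

The next theorem limits what any algorithm of comparable locality can do.

**Theorem 3.** There are constants $d$, $k$ and $c>0$ such that the following holds for infinitely many $M$. Every algorithm that stops within $c\ln M$ rounds has expected efficiency ratio below $0.782$ on some instance with $M$ locations and degrees $d,k$ that satisfies Assumption 1. This holds even with unlimited computation, unlimited messages and shared randomness.

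### 3.2 Proof of Theorem 2

We prove five lemmas, of which Lemma 4 is the central one. For a family $(F_\ell)$ write $F(Z)=\frac1T\sum_{\ell,t}F_\ell(Z_\ell^t)$. Recall that each satellite lies in $Z_i^t$ for exactly $T$ pairs $(i,t)$. The first lemma is standard.

**Lemma 1.** Let $F$ be a submodular function on the subsets of $\mathcal S$, and let $B\subset\mathcal S$. Then
$$\frac1T\sum_{i,t}\big(F(B)-F(B\setminus Z_i^t)\big)\le F(B)-F(\emptyset).\tag{2}$$
If $F(\emptyset)=0$ and a random set $X$ contains each satellite with probability $\pi$, then $\mathbb E\,F(B\cap X)\ge\pi F(B)$.

**Proof** Order $B$, and let $a_s$ be the marginal value of $s$ given its predecessors. Then $\sum_{s\in B}a_s=F(B)-F(\emptyset)$. By submodularity, $F(C)\ge F(\emptyset)+\sum_{s\in C}a_s$ for every $C\subset B$. Taking $C=B\setminus Z_i^t$ bounds the corresponding term of (2) by $\sum_{s\in B\cap Z_i^t}a_s$, and summing gives (2). Taking $C=B\cap X$ gives the second claim. □

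**Lemma 2.** $W(Z)\ge W(O)-\frac32\epsilon U^*$.

**Proof** Send each satellite to a location that maximizes its singleton utility. A location receives at most $d$ satellites, and its utility is at least that of each of them alone. Since $W_\ell\le bU_\ell$, it follows that
$$\sum_sw_s\le b\,d\,U^*.\tag{3}$$

A satellite with $p_s^t\ge w_s$ lies in no smallest maximizer, so $n_s^t=0$. In particular, a satellite with $w_s=0$ keeps price zero and is never chosen. If $w_s>0$, the price never exceeds $w_s(1+\eta k)$. Summing $p_s^{t+1}-p_s^t\ge\eta w_s(n_s^t-1)$ then gives
$$\sum_tn_s^t\le T+1/\eta+k.\tag{4}$$
Summing $(p_s^{t+1})^2\le(p_s^t)^2+2\eta w_sp_s^t(n_s^t-1)+\eta^2w_s^2k^2$ gives
$$\frac1T\sum_tp_s^t(n_s^t-1)\ge-\tfrac12\eta k^2w_s.\tag{5}$$
Both bounds are trivial when $w_s=0$.

Comparing $Y_\ell^t$ with $O_\ell$ in step 2 and summing over $\ell$, we obtain
$$\sum_\ell W_\ell(Y_\ell^t)\ge W(O)+\sum_sp_s^t(n_s^t-1).$$
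By (4), satellite $s$ leaves at most $1/\eta+k$ sets in step 3. Each departure costs at most $w_s$, and joining a set costs nothing. Together with (5) and (3), this yields
$$W(O)-W(Z)\le\Big(\frac{\eta k^2}2+\frac{1/\eta+k}T\Big)\sum_sw_s\le\frac{5k}{2n}\,b\,d\,U^*\le\frac32\epsilon U^*.\qquad\square$$

**Lemma 3.** Each $g_\ell$ is nondecreasing and submodular, and $\frac b{b+1}f_\ell\le g_\ell\le f_\ell$. For every $B$,
$$\frac1T\sum_{i,t}\big(g_\ell(B)-g_\ell(B\setminus Z_i^t)\big)=b\big(f_\ell(B)-g_\ell(B)\big).\tag{6}$$

**Proof** Pairs outside $I(B\cap V_\ell)$ contribute zero to (6), so (6) is a rearrangement of (1). In particular, it determines $g_\ell$ uniquely.

Define a random set $X$ as follows. Start from $X=\mathcal S$. At each step, stop with probability $b/(b+M)$. Otherwise draw one of the $MT$ pairs $(i,t)$ uniformly and delete $Z_i^t$ from $X$. Put $G(B)=\mathbb E\,f_\ell(B\cap X)$. Conditioning on the first step gives
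$$(b+M)G(B)=b\,f_\ell(B)+\frac1T\sum_{i,t}G(B\setminus Z_i^t).$$
This is (6) for $G$, so $g_\ell=G$.

Hence $g_\ell$ is an average of nondecreasing submodular functions, each at most $f_\ell$. A step draws a bundle containing a given satellite with probability $1/(b+M)$, so that satellite survives with probability $b/(b+1)$. Lemma 1 gives the lower bound. □

**Lemma 4.** Every profile $A$ satisfies
$$(2b+3)\sum_i\delta_i(A)\;\ge\;b\,W(Z)+2W(O)-(2b+2)U(A).\tag{7}$$

**Proof** For each pair $(i,t)$ we compare $A$ with three profiles. In them, to *release* a satellite means to send it to its location in $O$.

- $P^{i,t}$: release the satellites of $Z_i^t$.
- $Q^{i,t}$: give $Z_i^t$ to $i$, and release the satellites of $A_i\setminus Z_i^t$.
- $R^{i,t}$: release the satellites of $A_i\cap Z_i^t$.

Each is obtained from $A$ by a move at $i$. For a family $F=(F_\ell)$ define
$$D_1F=\frac1T\sum_{i,t}\big(F(P^{i,t})-F(A)\big),\qquad D_2F=\frac1T\sum_{i,t}\big(F(Q^{i,t})+F(R^{i,t})-2F(A)\big).$$
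By the definition of $\delta_i$,
$$D_1\Phi+(b+1)D_2\Phi\le(2b+3)\sum_i\delta_i(A).\tag{8}$$
We bound the left side from below. Write $F(A\cup O)=\sum_\ell F_\ell(A_\ell\cup O_\ell)$.

*The term $D_1g$.* Fix $\ell,i,t$. Put $C=Z_i^t$ and $E=A_\ell\cup O_\ell$. The sets $P^{i,t}_\ell=(A_\ell\setminus C)\cup(O_\ell\cap C)$ and $E\setminus C$ have union $O_\ell\cup(A_\ell\setminus C)$ and intersection $A_\ell\setminus C$. By submodularity,
$$\begin{aligned}g_\ell(P_\ell^{i,t})-g_\ell(A_\ell)\ge{}&\big[g_\ell(E)-g_\ell(E\setminus C)\big]-\big[g_\ell(A_\ell)-g_\ell(A_\ell\setminus C)\big]\\&-\big[g_\ell(E)-g_\ell(O_\ell\cup(A_\ell\setminus C))\big].\end{aligned}$$
Sum over $(i,t)$ and divide by $T$. Identity (6) evaluates the first two brackets. Inequality (2), applied to $B\mapsto g_\ell(O_\ell\cup B)$ at $B=A_\ell$, bounds the third by $g_\ell(E)-g_\ell(O_\ell)$. Summing over $\ell$ and using $f(A\cup O)\ge f(O)$, we get
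$$D_1g\ge b\,f(O)+g(O)-(b+1)g(A\cup O)+b\,g(A)-b\,f(A).\tag{9}$$

*The term $D_2g$.* Let $\rho_\ell(B)=g_\ell(A_\ell\cup B)-g_\ell(A_\ell)$, which is subadditive. Again put $C=Z_i^t$. For $\ell\ne i$,
$$Q^{i,t}_\ell=(A_\ell\setminus C)\cup\big((O_\ell\cap A_i)\setminus C\big),\qquad R^{i,t}_\ell=A_\ell\cup(O_\ell\cap A_i\cap C).$$
Submodularity gives $g_\ell(Q_\ell^{i,t})\ge g_\ell(A_\ell\setminus C)+\rho_\ell((O_\ell\cap A_i)\setminus C)$. With the subadditivity of $\rho_\ell$, this yields
$$g_\ell(Q^{i,t}_\ell)+g_\ell(R^{i,t}_\ell)-2g_\ell(A_\ell)\ge\rho_\ell(O_\ell\cap A_i)-\big[g_\ell(A_\ell)-g_\ell(A_\ell\setminus C)\big].\tag{10}$$
For $\ell=i$ we have $Q_i^{i,t}\supset C$, $R_i^{i,t}\supset A_i\setminus C$ and $\rho_i(O_i\cap A_i)=0$. By monotonicity, (10) therefore holds for $\ell=i$ with the additional term $g_i(C)-g_i(A_i)$ on the right.

The sets $A_i$ partition $\mathcal S$, so $\sum_i\rho_\ell(O_\ell\cap A_i)\ge\rho_\ell(O_\ell)$. Sum over $\ell,i,t$, divide by $T$, and use (6):
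$$\begin{aligned}D_2g&\ge\big[g(A\cup O)-g(A)\big]-b\big[f(A)-g(A)\big]+\big[g(Z)-g(A)\big]\\&=g(Z)+g(A\cup O)+(b-2)g(A)-b\,f(A).\end{aligned}\tag{11}$$

*Cancellation.* Add $b+1$ times (11) to (9). The terms $g(A\cup O)$ cancel. The coefficient of $g(A)$ is $b+(b+1)(b-2)=b^2-2=0$. By Lemma 3, $(b+1)g(Z)\ge b\,f(Z)$ and $g(O)\ge\frac b{b+1}f(O)=(2-b)f(O)$. Hence
$$D_1g+(b+1)D_2g\ge b\,f(Z)+2f(O)-(2b+2)f(A).\tag{12}$$

*The additive part.* Each satellite is released in exactly $T$ of the profiles $P^{i,t}$, so $D_1h=h(O)-h(A)$. Between them, $Q^{i,t}$ and $R^{i,t}$ release each satellite of $A_i$ once and give each satellite of $Z_i^t$ to $i$ once. Thus $D_2h=[h(O)-h(A)]+[h(Z)-h(A)]$. Using $b^2=2$, we obtain
$$2(b-1)\big(D_1h+(b+1)D_2h\big)=2h(Z)+2b\,h(O)-(2b+2)h(A).\tag{13}$$
The sum of (12) and (13), combined with (8), is (7). □

**Lemma 5.** $\Phi(A^{j+1})-\Phi(A^j)\ge\Delta^{-2}\sum_i\delta_i(A^j)$.

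**Proof** Selected locations do not conflict. Their moves involve disjoint sets of satellites and change disjoint sets of terms $\Phi_\ell$, so their gains add.

For a selected $i$, the gain $\delta_i$ equals $y_i$ plus the values $y_{i'}$ of the conflicting locations of smaller color. Every unselected $i'$ with $y_{i'}>0$ occurs in at least one such sum. The total gain is therefore at least $\sum_iy_i$.

For an arbitrary $i$, the same expression is an upper bound on $\delta_i$, and each $y_{i'}$ occurs in at most $\Delta^2$ of these expressions. Hence $\sum_i\delta_i\le\Delta^2\sum_iy_i$. □

**Proof of Theorem 2** Insert Lemma 2 into (7) and divide by $2b+2$. The resulting coefficients satisfy
$$\frac{b+2}{2b+2}=\frac1b,\qquad\frac{3b/2}{2b+2}<\frac12,\qquad\frac{2b+3}{2b+2}<\frac32 .$$
Moreover, $W(O)/b=U^*-(1-1/\sqrt2)f(O)\ge\alpha U^*$. With Lemma 5 this gives
$$U(A^j)\ge\Big(\alpha-\frac\epsilon2\Big)U^*-\frac32\Delta^2\big(\Phi(A^{j+1})-\Phi(A^j)\big).\tag{14}$$

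Since $g_\ell\le f_\ell$ and $2(b-1)<1$, every profile has $0\le\Phi(A)\le U(A)\le U^*$. The increments of $\Phi$ are nonnegative, so their sum is at most $U^*$.

By (14), an index with $r(A^j)<\alpha-\epsilon$ has an increment greater than $\epsilon U^*/(3\Delta^2)$. There are thus at most $K$ such indices. Averaging (14) over $K$ consecutive indices gives an average ratio of at least $\alpha-\epsilon/2-3\Delta^2/(2K)\ge\alpha-\epsilon$. This proves (b).

The profile changes only when $\Phi$ strictly increases, and there are finitely many profiles. The sequence is therefore eventually constant, and (14) gives (a). Part (c) follows from Remarks 2 and 3. □

### 3.3 Proof of Theorem 3

We build two instances that look alike locally but have different optimal values. The utilities and the constant come from the integrality gap example of Feige and Vondrák [2010], and we place them on a sparse random graph. The use of graph coverings goes back to Angluin [1980]. Yoshida [2011] turns integrality gaps into related lower bounds for constraint satisfaction.

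Fix $L=10^6$, $k=L^5$, $q=2k^3L^2$ and $d=kq$. Let $m\to\infty$ and put $\mu=km$. The random instance $H$ has $q\mu$ satellites and $\mu$ locations. The locations form $k$ groups of size $m$, indexed by $\mathbb Z_k$. Each location $\ell$ has $k$ *classes* $C_{\ell,a}$, $a\in\mathbb Z_k$, with $q$ seats each. Independently for each group, the satellites fill the $q\mu$ seats of that group by a uniformly random bijection. Let $V_\ell=\bigcup_aC_{\ell,a}$ and
$$U_\ell(B)=1-\prod_{a}\Big(1-\frac{|B\cap C_{\ell,a}|}q\Big).\tag{15}$$
This is the probability that $B$ meets a set formed by drawing one satellite from each class, independently and uniformly. Hence Assumption 1 holds.

**Lemma 6.** With probability tending to one, every profile of $H$ has utility at most $0.781996\,\mu$.

**Proof** Consider a family of $t\mu$ classes containing at most $L^2$ classes of each location. We first show that, with probability tending to one, every such family covers at most a fraction
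$$1-e^{-t}+1/L\tag{16}$$
of the satellites.

The classes of the family in group $\gamma$ cover a uniformly random set of some fixed density $z_\gamma\le L^2/k$, where $\sum_\gamma z_\gamma=t$. Reveal the groups in turn, and put $\xi=1/(2kL)$. In expectation, group $\gamma$ multiplies the uncovered fraction by $1-z_\gamma$. By the inequality of Hoeffding [1963] for sampling without replacement, the additive error exceeds $\xi$ with probability at most $2e^{-2\xi^2q\mu}=2e^{-k\mu}$. If no error exceeds $\xi$, the final uncovered fraction is at least
$$\prod_\gamma(1-z_\gamma)-k\xi\ge e^{-t}-\frac12\sum_\gamma z_\gamma^2-k\xi\ge e^{-t}-\frac1L .$$
There are at most $2^{k\mu}$ families, and $2k(2/e)^{k\mu}\to0$. This proves the claim.

Now take any profile. Let each location with more than $Lq$ satellites keep exactly $Lq$ of them. By (15) this costs at most $e^{-L}$ per location. Let $x_{\ell,a}$ be the fraction of $C_{\ell,a}$ that $\ell$ then holds, and put
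$$\sigma(\theta)=\frac1\mu\sum_{\ell,a}(x_{\ell,a}-\theta)^+\le1\qquad(\theta\ge0).$$
For $1/L\le\theta\le1$, each location has at most $L^2$ classes with $x_{\ell,a}>\theta$. Applying (16) to those classes gives
$$\sigma(\theta)\le\max_{t\ge0}\,(1-e^{-t}-\theta t)+\frac1L=1-\theta+\theta\ln\theta+\frac1L.\tag{17}$$

Put $\bar x=\min\{x,3/4\}$. The function $1-\prod_a(1-x_a)$ is $1$-Lipschitz in each coordinate, and $1-e^{-z}\le(3-\ln4+z)/4$ by concavity. Therefore
$$\begin{aligned}1-\prod_a(1-x_a)&\le\frac{3-\ln4}4+\sum_a\Big(x_a-\bar x_a-\frac{\ln(1-\bar x_a)}4\Big)\\&=\frac{3-\ln4}4+\sum_a\Big(\frac{x_a}4+\int_0^{3/4}\frac{(x_a-\theta)^+}{4(1-\theta)^2}\,d\theta\Big).\end{aligned}$$
Average this over the locations, using $\sigma\le1$ for $\theta<1/L$ and (17) otherwise. The weight $1/(4(1-\theta)^2)$ is at most $4$ and has integral $3/4$. So the original profile has average utility at most $\beta+6/L$, where
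$$\beta=1-\frac{\ln4}4+\int_0^{3/4}\frac{1-\theta+\theta\ln\theta}{4(1-\theta)^2}\,d\theta=1-\frac{\ln4}4+\frac14\sum_{j\ge1}\frac{1-4^{-j}}{j^2(j+1)} .$$
The second equality follows by expanding in powers of $1-\theta$. We have $\sum_j1/(j^2(j+1))=\pi^2/6-1<0.644935$, and the first four terms of $\sum_j4^{-j}/(j^2(j+1))$ exceed $0.130691$. Hence $\beta<0.78199$, and the lemma follows. □

**Proof of Theorem 3** Put $M=k\mu$ and $c=1/(3\ln d)$. Consider an algorithm with $r\le c\ln M$ rounds. Initially a satellite knows only data within distance two. The final utility of a location is therefore determined by the random bits and by its ball of radius $r+3$, with its identifiers and class labels.

Call a location of $H$ *good* if this ball induces a tree. Expose the edges incident to the ball in breadth-first order. There are at most $\Lambda=d^{r+5}=O(\mu^{1/3})$ of them. Each exposure chooses uniformly among at least $q\mu-\Lambda$ free satellites or seats, of which at most $d(\Lambda+1)$ belong to nodes already met. A location is thus good with probability $1-O(\mu^{-1/3})$. By Markov's inequality we can fix an instance $H$ that satisfies Lemma 6 and in which all but $o(\mu)$ locations are good.

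Let $H_0$ consist of $k$ disjoint copies of $H$. Its optimal utility is at most $0.781996M$.

Let $H_1$ have satellites $(s,u)$ and locations $(\ell,v)$, with $u,v\in\mathbb Z_k$. Whenever $s\in C_{\ell,a}$ and $\ell$ is in group $\gamma$, put $(s,u)$ in class $a$ of location $(\ell,a+u-\gamma)$. Every class again has $q$ members, and utilities are given by (15). Assign $(s,u)$ to its location in group $u$. Then $(\ell,v)$ receives its entire class $v$, so the optimal utility of $H_1$ is $M$.

Both instances are $k$-fold coverings of $H$. In either of them, the ball around a copy of a good location is isomorphic, with its labels, to the corresponding ball in $H$. Give both instances uniformly random identifiers. Each copy of a good location then has the same expected utility in $H_0$ and in $H_1$, and each remaining location contributes at most $1$. The expected utility on $H_1$ is therefore at most $0.781996M+o(M)$, which is below $0.782M$ for large $m$. Some fixed choice of identifiers satisfies the same bound. □

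## 4. CASE STUDY

We apply the guarantee to two examples from Qu et al. [2015]. The figures below are calculated bounds, not simulation results.

In their two-satellite example, $s_1$ sees both locations and $s_2$ sees only the first. There are two profiles, with utilities close to $1$ and equal to $2$, and distributed greedy can end at the worse one. For small $\epsilon$, Theorem 2(a) excludes that profile, so the local search ends at the optimum.

Their remote sensing model has $U_\ell(B)=(\sum_{s\in B}U_{s,\ell})^{1/2}$. Suppose that all satellites in view of a location have the same positive pair utility $U_{s,\ell}$. Then $\kappa=1-(\sqrt d-\sqrt{d-1})$. Table 1 compares three general-purpose guarantees at this curvature. None of them uses the special form of the utility.

**Table 1.** Guaranteed ratios, rounded down and omitting $\epsilon$

| $d$ | $1/(1+\kappa)$ | $1-\kappa/e$ | Theorem 2 |
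|---|---|---|---|
| 2 | 0.630 | 0.784 | 0.828 |
| 4 | 0.577 | 0.730 | 0.785 |
| 9 | 0.546 | 0.695 | 0.757 |
| $\to\infty$ | 0.500 | 0.632 | 0.707 |

The algorithm is intended for large constellations in which few satellites see any one location. If some location is visible to every satellite, step 5 is an exact optimization of the potential over the whole system.

## 5. CONCLUSION

For nondecreasing submodular utilities, distributed local search reaches efficiency ratio $1/\sqrt2-\epsilon$ with local work exponential only in $d$. Consider algorithms that may share random bits and that use $o(\log M)$ rounds for every fixed degree bound. The supremum of the ratios that they can guarantee lies between $1/\sqrt2$ and $0.782$.

Three questions remain open: i) the exact value of this threshold; ii) whether $1/\sqrt2$ is attainable with polynomially many demand queries for unrestricted $d$; iii) whether the number of rounds can be made polylogarithmic in $\Delta$, with a deterministic stopping time.
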